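# SPARC: Signed Particles via Analytic Rate Continuation, and a dichotomy for the sign problem of stationary signed kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

For a transition matrix $S$ with negative entries and a positive stationary distribution, the signed measure describing $n$ independent copies has total variation exponential in $n$. We determine exactly when this sign problem can be overcome for arbitrary bounded initial densities and test functions, given by point values. Three statements are equivalent:

- some randomized algorithm reaches accuracy $\varepsilon$ with $e^{o(n)}\mathrm{poly}(1/\varepsilon)$ values;
- annihilation within accuracy $\varepsilon$ can reduce the total variation to $e^{o(n)}\mathrm{poly}(1/\varepsilon)$;
- $S$ strictly decreases the $L^2$ norm of every function that is not constant on the components of its support graph.

In that case the dependence on $n$ disappears. The optimal annihilation exponent is reached by independent signed particles, obtained by continuing $S$ analytically to Markov kernels. The same number of particles serves every network built from such kernels, of any size and depth, when the error is measured relative to the $L^2$ norm of the initial density. In continuous time, a strict inequality between Dirichlet forms is sufficient. For the many-body Wigner equation on a periodic phase space, with branching rate $\xi$ per body and relaxation to uniform momenta at any rate $\gamma>0$, we find that $\lceil\varepsilon^{-3-16\xi/\gamma}\rceil$ particles suffice for all times and all numbers of bodies. An exponent of order $\xi/\gamma$ is necessary.

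## 1 Introduction

Given a finite set $X$ with a probability distribution $\lambda>0$, a **signed kernel** is a real matrix $S$ with

$$\sum_y S(x,y)=1,\qquad \sum_x\lambda(x)S(x,y)=\lambda(y).$$

It is a **Markov kernel** if its entries are also nonnegative. One step of $n$ independent copies is described by the signed measure

$$\mu_n(x,y)=\prod_{i=1}^n\lambda(x_i)S(x_i,y_i),\qquad x,y\in X^n. \tag{1.1}$$

One wants $\sum_{x,y}\mu_n(x,y)g(x)f(y)$ for an initial density $g$ and a test function $f$. More generally, one wants the same quantity after many steps that act on overlapping groups of coordinates. A single negative entry of $S$ makes the total variation of $\mu_n$ exponential in $n$, and with it the variance of direct sampling.

This is the numerical sign problem. It occurs for fluctuations about equilibrium in kinetic theory [4], for fermions [5], for Wigner dynamics [2] and for quasiprobability sampling of quantum circuits [7]. No general cure is expected [6]. The usual remedy is particle annihilation (PA), which replaces a signed measure by one of smaller total variation with nearly the same integrals. Our starting point is SPADE, the algorithm of Shao and Xiong [1], whose aim is a PA that escapes the curse of dimensionality. We ask when that aim can be met, by any method, and at what cost.

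Existing bounds leave this open. For PA on a uniform mesh, Huang, Shao and Zhang [3] obtain a variance bound linear in time, with a constant that involves the number of mesh cells. The dimension-free bound in [1, Theorem 1] uses additivity of the Hardy–Krause variation over cells, and does not hold as stated. To see this, cut $[0,1]^2$ into $2m$ horizontal strips. In each strip put $m$ positive particles at $x_1=1$ and $m$ negative ones at $x_1=0$. The hypotheses hold with $N=4m^2$ and both parameters equal to $1/2$. For $f=x_1$ the error is $1/2$, while the stated bound is $1/(2m)$.

Other progress comes from noise. Strong noise can remove negative rates altogether [8]. For quantum systems with depolarizing noise, truncated Pauli expansions have mean-square guarantees even when the noise is weak [9, 10], and these are the closest relatives of our upper bounds. They are sufficient conditions for particular models. We are not aware of an earlier necessary and sufficient condition.

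Our method, Signed Particles via Analytic Rate Continuation (SPARC), never pairs two particles:

$$\boxed{\text{Signed kernel}}\xrightarrow[\text{contractions}]{\text{continuing through}}\boxed{\text{Markov kernels}}\xrightarrow[\text{harmonic measure}]{\text{sampling}}\boxed{\text{Independent signed particles}}$$

Each particle draws one random parameter and then follows a true Markov chain. Products of analytic families of contractions are again such families. The cost of the signs is therefore paid once, however many steps and coordinates there are.

The main point of the analysis is the converse. Every efficient algorithm yields an efficient annihilation of $\mu_n$. Every efficient annihilation forces an analytic continuation of the single matrix $S$, with the same exponent. Such a continuation exists exactly when $S$ passes a test of linear algebra. So for these problems SPARC has polynomial cost whenever any method has.

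Several ingredients are borrowed. Continuation or extrapolation from a tractable regime is used for divergent Neumann series [11], at imaginary chemical potential [12], in the partial-node method [13] and in zero-noise extrapolation [14]. Splitting an operator by harmonic measure is a classical device of interpolation theory [15]. The closest mathematical work is Pisier's study of interpolation between regular and bounded operators [16]. Our lower bound for algorithms combines correlated Gaussian inputs, as in Aaronson and Ambainis [18], with Krivine's rounding [19].

Section 2 fixes notation and Section 3 states the results. Section 4 constructs continuations and bounds the error of SPARC. Section 5 proves the converse. Section 6 treats Wigner dynamics and fermions, and Section 7 discusses the limits of the results.

## 2 Notations and definitions

We write $\|\cdot\|$ for the norm of $L^2(\lambda)$ and for the operator norm, and $\|\cdot\|_1$ for the norm of $L^1(\lambda)$. Matrices act by $Sf(x)=\sum_yS(x,y)f(y)$. A **contraction** has norm at most one. Markov kernels are contractions by Jensen's inequality.

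For a signed measure $\mu$ on a finite square $Z\times Z$, put

$$I_\mu(g,f)=\sum_{x,y}\mu(x,y)g(x)f(y),\qquad \|\mu\|_{TV}=\sum_{x,y}|\mu(x,y)|,\qquad \|\mu\|_\square=\max|I_\mu(g,f)|,$$

where the maximum is over $g,f:Z\to[-1,1]$.

**Definition 1.** The **annihilation cost** of $\mu$ is

$$\mathcal N(\mu,\varepsilon)=\min\{\|\nu\|_{TV}:\|\mu-\nu\|_\square\le\varepsilon\}.$$

The **evaluation cost** $Q(\mu,\varepsilon)$ is the least integer $Q\ge1$ for which some randomized adaptive algorithm reads at most $Q$ values of $g$ and $f$ and returns $\hat I$ with $\mathbb E|\hat I-I_\mu(g,f)|\le\varepsilon$, for all $g,f:Z\to[-1,1]$. The algorithm knows $\mu$ and may compute without limit.

The survivors $\nu$ may be placed anywhere. Lower bounds on $\mathcal N$ thus apply both to deletion and to resampling.

**Definition 2.** The **annihilation exponent** $\alpha(S)$ is the infimum of all $\alpha\ge0$ such that

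$$\mathcal N(\mu_n,\varepsilon)\le C_n\varepsilon^{-\alpha}\qquad(n\ge1,\ 0<\varepsilon<1) \tag{2.1}$$

for some sequence with $C_n^{1/n}\to1$. The **evaluation exponent** $\beta(S)$ is defined in the same way from $Q$. An exponent is infinite if no such bound holds.

**Definition 3.** Form a bipartite graph on two copies of $X$ by joining $x$ to $y$ when $S(x,y)\ne0$. Write its connected components as $X_k\sqcup Y_k$, with $Y_k$ in the second copy. The sets $Y_k$ are the **cells** of $S$.

Let $\Omega=\{0<\operatorname{Re}z<1\}$. We use the following facts about a bounded analytic function on $\Omega$ [21]. It has boundary values almost everywhere and is their Poisson integral. It vanishes identically if these values vanish on a set of positive measure, and it is constant if they are real almost everywhere.

Seen from $\theta\in(0,1)$, the right boundary line has harmonic measure $\theta$. The left line $\{ib\}$ carries the measure $(1-\theta)p_\theta(b)\,db$, where $p_\theta$ is the probability density

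$$p_\theta(b)=\frac{\sin\pi\theta}{2(1-\theta)(\cosh\pi b-\cos\pi\theta)},\qquad \int b^2p_\theta(b)\,db=\frac{\theta(2-\theta)}3\le\frac13. \tag{2.2}$$

**Definition 4.** A **Markov continuation** of $S$ at $\theta\in(0,1)$ is an analytic family of contractions $F(z)$, $z\in\Omega$, such that $F(\theta)=S$ and $F(ib)$ is a Markov kernel for almost every real $b$. Let $\theta(S)$ be the infimum of such $\theta$, with $\theta(S)=1$ if there is none.

A continuation at $\theta$ gives one at each $\theta'\in(\theta,1)$, namely $F(z\theta/\theta')$. We abbreviate $\alpha_\theta=\theta/(1-\theta)$.

## 3 Statement of main theorems

**Theorem 1 (Dichotomy and optimal exponent).** For a signed kernel $S$ the following are equivalent.

(a) $\beta(S)<\infty$.

(b) $\alpha(S)<\infty$.

(c) $S$ has a Markov continuation.

(d) $\|Sf\|<\|f\|$ for every real $f$ that is nonconstant on at least one cell.

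Moreover,

$$\alpha(S)=\frac{\theta(S)}{1-\theta(S)},\qquad \frac{\alpha(S)}2\le\beta(S)\le2\alpha(S)+2, \tag{3.1}$$

and (2.1) holds with $C_n=1$ for every $\alpha>\alpha(S)$.

Condition (d) is decided by one singular value decomposition. It does not ask the negative entries to be small. It also permits conserved quantities, provided that every individual transition conserves them.

The positive side of the dichotomy extends from independent copies to interacting dynamics. Let $A$ be a real propagator, and let $F$ be an analytic family of contractions on $\Omega$ with $F(\theta)=A$. Suppose that

$$F(ib)f(x)=\mathbb E_x^b\big[e^{-i\varphi}f(y)\big], \tag{3.2}$$

where $y$ is the endpoint of a Markov trajectory started at $x$, and $\varphi$ is a real phase. For a Markov continuation, $\varphi=0$. Fix a real initial density $g$ and $\varepsilon\in(0,1)$, and put $s=\log(1/\varepsilon)/(1-\theta)$. SPARC performs two steps for each of $N$ independent particles.

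**Moving:** Draw $x$ from $|g|\lambda/\|g\|_1$ and $b$ from $p_\theta$. Run the trajectory with parameter $b$ to its endpoint $y$.

**Signing:** Keep the particle with probability $|\cos(sb+\varphi)|$, and give it the sign of $g(x)\cos(sb+\varphi)$.

With $e_j\in\{-1,0,1\}$ the outcome for particle $j$, the empirical signed measure and its error function are

$$\nu=\frac{(1-\theta)\varepsilon^{-\alpha_\theta}\|g\|_1}{N}\sum_{j=1}^Ne_j\delta_{y_j},\qquad \mathcal E(f)=\int f\,d\nu-\int g\,Af\,d\lambda.$$

**Theorem 2 (Dimension-free bounds for networks).** Let $\lambda$ be a product distribution on any number of finite sites. Let $A=S_1\cdots S_T$, where each $S_j$ is a signed kernel on some set of sites and has a Markov continuation at $\theta$. Then SPARC, which moves each particle once per factor, satisfies

$$\big(\mathbb E\,\mathcal E(f)^2\big)^{1/2}\le\varepsilon\|g\|\|f\|+\frac{\varepsilon^{-\alpha_\theta}}{\sqrt N}\|g\|_1\|f\|_\infty \tag{3.3}$$

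for all real $g,f$.

The choice $\varepsilon=N^{-(1-\theta)/2}$ gives the error $2N^{-(1-\theta)/2}\|g\|\|f\|_\infty$. The number of sites and the depth $T$ do not appear, and $f$ needs no regularity.

For continuous time, let $\lambda$ be a $\sigma$-finite measure on a standard Borel space. Consider a generator

$$L=G-R-U.$$

Here $G$ generates a conservative Markov process that preserves $\lambda$ and has a strongly continuous semigroup on $L^2(\lambda)$. The operator $R$ generates a $\lambda$-reversible jump process with bounded total rate, so $-R$ carries the negative rates. The potential $U$ is real and bounded. Write $\mathcal D_G(u)=-\operatorname{Re}\langle Gu,u\rangle\ge0$, and define $\mathcal D_R$ likewise.

**Theorem 3 (Time-uniform bounds via Dirichlet forms).** Suppose that for some $\theta\in(0,1)$,

$$\mathcal D_R(u)\le\theta^2\mathcal D_G(u)+\theta\int U|u|^2\,d\lambda\qquad(u\in\operatorname{dom}G). \tag{3.4}$$

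Then (3.3) holds for $A=e^{tL}$, every $t\ge0$, and all real $g\in L^1\cap L^2$ and $f\in L^2\cap L^\infty$. A particle follows the generator $G+(b/\theta)^2R$, and its phase is $\varphi=(b/\theta)\int_0^tU(x_\tau)\,d\tau$.

When $U=0$, the semigroup is contractive exactly if $\mathcal D_R\le\mathcal D_G$. Any fixed margin in this inequality therefore removes the exponential growth of the particle number.

Finally, consider $n$ bodies with positions $x$ in a torus and wave vectors $k\in\mathbb K^n$, where $\mathbb K$ is a periodic box or a periodic grid. Let $\lambda$ be the uniform probability measure. The Wigner equation with relaxation reads

$$\partial_tW+v(k)\cdot\nabla_xW=\sum_J\int\big[W(x,k-m)-W(x,k+m)\big]w_J(x,dm)+\gamma\sum_{i=1}^n(\Pi_iW-W). \tag{3.5}$$

The velocity $v$ is measurable, and $\Pi_i$ averages over $k_i$. The sum runs over nonempty groups $J$ of interacting bodies. The positive part $w_J(x,\cdot)$ of the Wigner kernel of $J$ may be any nonnegative measure on the shifts $m$ supported on $J$. Let $\xi_J$ be the supremum over $x$ of its mass. The branching rate per body is $\xi=\max_i\sum_{J\ni i}\xi_J$, and we assume $0<\xi<\infty$.

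**Theorem 4 (Many-body Wigner dynamics).**

(i) Let $\gamma>0$. For all $n$ and $t$, SPARC with $N=\lceil\varepsilon^{-3-16\xi/\gamma}\rceil$ estimates $\int fW_t\,d\lambda$ with root mean square error at most $2\varepsilon\|W_0\|\|f\|_\infty$. Each particle makes at most $3nt(\xi+\gamma)$ jumps on average.

(ii) Let $\xi,\gamma>0$ and $\varepsilon<1/14$. There are an equation (3.5) with these parameters and a time $t$ for which every algorithm with mean error at most $\varepsilon$, for all $|W_0|,|f|\le1$, needs at least

$$(2\varepsilon/3)^{1/2}(14\varepsilon)^{-\xi/(13\gamma)}$$

values of $W_0$ and $f$. For $\gamma=0$ and each $n$, there is an equation that needs at least $((3/2)^n/14)^{1/2}$ values.

When $|W_0|\le1$, SPARC can start from $\lambda$ with the weight $W_0(x)$, reading two values per particle. Parts (i) and (ii) then refer to the same model of computation.

## 4 Continuation and harmonic measure

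### 4.1 Error bounds for networks

**Lemma 1 (Splitting by harmonic measure).** Let $F$ be an analytic family of contractions on $\Omega$. In infinite dimension, assume that it is norm-continuous up to the boundary. Then

$$\Big\|F(\theta)-(1-\theta)\varepsilon^{-\alpha_\theta}\int e^{-isb}F(ib)p_\theta(b)\,db\Big\|\le\varepsilon. \tag{4.1}$$

If $F(\theta)=A$ is real and (3.2) holds, then SPARC satisfies (3.3).

*Proof.* Apply the Poisson formula at $\theta$ to the bounded function $e^{-s(z-\theta)}F(z)$. Since $e^{s\theta}=\varepsilon^{-\alpha_\theta}$, the left line contributes the integral term in (4.1). On the right line the norm is at most $e^{-s(1-\theta)}=\varepsilon$. This proves (4.1).

Call that integral term $K$. By (3.2), the mean of $\int f\,d\nu$ is $\operatorname{Re}\int g\,Kf\,d\lambda$. The bias is thus at most $\varepsilon\|g\|\|f\|$. The estimator averages $N$ independent terms, each bounded by $\varepsilon^{-\alpha_\theta}\|g\|_1\|f\|_\infty$, which gives the second term of (3.3). ∎

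*Proof of Theorem 2.* Extend the continuation $F_j$ of $S_j$ by the identity on the other sites. It remains a family of contractions with Markov values on the left line. Hence $F_1(z)\cdots F_T(z)$ is a Markov continuation of $A$ at $\theta$. Apply Lemma 1. ∎

### 4.2 Existence of a continuation

**Proposition 1 (A spectral criterion).** Conditions (c) and (d) of Theorem 1 are equivalent.

*Proof.* Assume (d). Summing $\lambda(x)S(x,y)$ over a component gives $\lambda(X_k)=\lambda(Y_k)>0$. Define the Markov kernel $\Pi(x,y)=\lambda(y)/\lambda(Y_k)$ on $X_k\times Y_k$, and zero elsewhere. Let $V$ and $V'$ be the spaces of functions constant on each $Y_k$ and on each $X_k$, respectively. We have

$$S1_{Y_k}=\Pi1_{Y_k}=1_{X_k},\qquad \langle Sf,1_{X_k}\rangle=\langle f,1_{Y_k}\rangle.$$

Thus $S$ and $\Pi$ agree on $V$ and map it isometrically onto $V'$. On $V^\perp$, the kernel $\Pi$ vanishes and $S$ takes values in $V'^\perp$. By (d) and compactness, $\|S-\Pi\|\le\sigma$ for some $\sigma\in(0,1)$. It follows that $\Pi+\omega(S-\Pi)$ is a contraction for all complex $|\omega|\le1/\sigma$.

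Choose $\omega_0\in(0,1)$ with $\omega_0|S-\Pi|\le\Pi$ entrywise. This is possible because $S$ vanishes wherever $\Pi$ does. Define $\kappa>0$ by $\cosh\kappa=1/(\omega_0\sigma)$, and put

$$F(z)=\Pi+\omega_0\cosh(\kappa z)\,(S-\Pi). \tag{4.2}$$

These are contractions on $\Omega$, since $|\cosh\kappa z|\le\cosh\kappa$. At $z=ib$ the coefficient is $\omega_0\cos\kappa b$, so $F(ib)$ is Markov. Finally, $F(\theta)=S$ for the $\theta\in(0,1)$ with $\cosh\kappa\theta=1/\omega_0$.

Conversely, let $F$ be a continuation, so that $S$ is a contraction. Suppose $\|Sf\|=\|f\|$ for a real $f$. The analytic function $\langle F(z)f,Sf\rangle$ is bounded by $\|f\|^2$ and attains this value at $\theta$. It is therefore constant, and equality in the Cauchy–Schwarz inequality gives $F(z)f=Sf$ for all $z$. For almost every $b$, the Markov kernel $P=F(ib)$ then satisfies

$$\sum_{x,y}\lambda(x)P(x,y)\big(f(y)-Sf(x)\big)^2=\|f\|^2-\|Sf\|^2=0.$$

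If $f(y)\ne Sf(x)$, the $(x,y)$ entry of $F$ vanishes almost everywhere on the left line, and hence identically. In particular $S(x,y)=0$. So $f(y)=Sf(x)$ along every edge of the support graph, and $f$ is constant on each cell. ∎

The kernel $\Pi$ replaces all signed offspring of a particle by one particle spread over their cell. Formula (4.2) is thus a partial annihilation inside each factor, with a strength that depends on $b$. It need not give the best $\theta$. In the next example the best value can be computed.

**Example.** On three points with uniform $\lambda$, let $S_r=\Pi-r(I-\Pi)$, where $\Pi$ is the average. For $1/2<r<1$ the diagonal is negative, and

$$\theta(S_r)=\frac2\pi\arccos\frac{3(1-r)}{1+r}.$$

Indeed, $\Pi+\omega(I-\Pi)$ is a contraction exactly for $|\omega|\le1$, and is Markov exactly for $\omega\in[-1/2,1]$. The equation $3(1+\omega)/(1-\omega)=\cos(\pi z/2)$ defines a continuation at the stated value.

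For the lower bound, average any continuation at $\theta$ over the permutations of the three points. It takes the form $\Pi+\omega(z)(I-\Pi)$, with $\omega(ib)\in[-1/2,1)$ almost everywhere. The function

$$h(\omega)=\frac2\pi\operatorname{Re}\arccos\frac{3(1+\omega)}{1-\omega}$$

is continuous on the open unit disc, takes values in $[0,1]$, vanishes on $[-1/2,1)$ and is harmonic elsewhere. Hence $h\circ\omega$ is bounded and subharmonic, with limit zero almost everywhere on the left line. The Poisson inequality on smaller strips and dominated convergence give $h(-r)\le\theta$.

### 4.3 Continuous time

*Proof of Theorem 3.* Put

$$L(\zeta)=G-\zeta^2R-\zeta U,\qquad F(z)=e^{tL(z/\theta)}.$$

Each $L(\zeta)$ is a bounded perturbation of $G$. The Dyson series shows that $F$ is entire in operator norm, and $F(\theta)=e^{tL}$.

Let $\zeta=a+ic$. Since $R$ and $U$ are self-adjoint,

$$-\operatorname{Re}\langle L(\zeta)u,u\rangle=\Big[\mathcal D_G(u)-a^2\mathcal D_R(u)+a\int U|u|^2d\lambda\Big]+c^2\mathcal D_R(u).$$

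The bracket is concave in $a$. It is nonnegative at $a=0$, and at $a=1/\theta$ by (3.4). So $L(\zeta)$ is dissipative for $0\le a\le1/\theta$, and $\|F(z)\|\le1$ on $\overline\Omega$.

On the imaginary axis, $L(ic)=G+c^2R-icU$. The first two terms generate the original Markov process with additional jumps. The Feynman–Kac formula gives (3.2) with the stated phase, and Lemma 1 applies. ∎

## 5 Annihilation and complex interpolation

Let $\Gamma$ be the set of matrices $B(x,y)=\langle u_x,v_y\rangle$, where the vectors lie in the unit ball of a complex Hilbert space. This set is compact, convex and balanced, and tensor products of such matrices are again of this form. Its real members can be represented by real vectors. For a complex matrix $\eta$, put

$$(\eta,B)=\sum_{x,y}\eta(x,y)B(x,y),\qquad \|\eta\|_\Gamma=\max_{B\in\Gamma}|(\eta,B)|.$$

Grothendieck's inequality, whose constant is less than $2$ [19], gives

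$$\|\eta\|_\square\le\|\eta\|_\Gamma\le2\|\eta\|_\square\qquad\text{for real }\eta. \tag{5.1}$$

### 5.1 From algorithms to annihilation

**Lemma 2 (Every algorithm yields an annihilation).** Let $Q=Q(\mu,\varepsilon)$. For every real $B\in\Gamma$,

$$(\mu,B)\le7\varepsilon+7\|\mu\|_\square\,Q^2\max_{x,y}|B(x,y)|. \tag{5.2}$$

Consequently, $\mathcal N(\mu,7\varepsilon)\le7\|\mu\|_\square Q^2$.

*Proof.* Write $B(x,y)=\langle u_x,v_y\rangle$ with real vectors. Put $\delta=\max|B|$, $c=\operatorname{arsinh}(1/2)$ and $a_j=(c^{2j+1}/(2j+1)!)^{1/2}$. The vectors

$$u_x'=\bigoplus_{j\ge0}a_ju_x^{\otimes(2j+1)},\qquad v_y'=\bigoplus_{j\ge0}(-1)^ja_jv_y^{\otimes(2j+1)}$$

have squared norms at most $1/2$, and $\langle u'_x,v'_y\rangle=\sin(cB(x,y))$.

Let $\Sigma_1$ be the Gram matrix of all these vectors, with its diagonal raised to one. Let $\Sigma_0$ be the same matrix with the blocks between the $u'_x$ and the $v'_y$ set to zero. Then $\Sigma_0,\Sigma_1\succeq I/2$, and their entries differ by at most $c\delta\le\delta/2$.

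Under $\mathbb P_i$, draw a centered Gaussian vector with covariance $\Sigma_i$, and let $g(x)$ and $f(y)$ be the signs of its coordinates. The arcsine formula for Gaussian signs gives

$$\mathbb E_0I_\mu(g,f)=0,\qquad \mathbb E_1I_\mu(g,f)=\frac{2c}\pi(\mu,B). \tag{5.3}$$

Fix the random choices of the algorithm. We may assume that it reads exactly $Q$ distinct positions, and we let it see the Gaussian values there. Under $\mathbb P_i$, its answers $h\in\mathbb R^Q$ have density

$$q_i(h)=\det(2\pi A_i)^{-1/2}\exp\big(-\tfrac12h^{\mathsf T}A_i^{-1}h\big),$$

where $A_i=A_i(h)$ is the submatrix of $\Sigma_i$ on the positions read. This follows by multiplying the successive conditional densities.

Since $\|A_0-A_1\|\le Q\delta/2$ and $A_i\succeq I/2$, each of $A_0,A_1$ is at most $1+Q\delta$ times the other. Therefore

$$\log\frac{q_0(h)}{q_1(h)}\le\frac{Q\delta}2\big(Q+h^{\mathsf T}A_0^{-1}h\big).$$

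Under $\mathbb P_0$, the quantity $h^{\mathsf T}A_0^{-1}h$ is the sum of squares of the $Q$ answers, each standardized conditionally on the previous ones. Its mean is $Q$. Hence

$$\int(q_0-q_1)_+\,dh\le\mathbb E_0\big(\log(q_0/q_1)\big)_+\le Q^2\delta.$$

Truncating the output to $[-\|\mu\|_\square,\|\mu\|_\square]$ does not increase its error. Its two means then differ by at most $2\|\mu\|_\square Q^2\delta$, also after averaging over the random choices. Comparison with (5.3) yields

$$\frac{2c}\pi(\mu,B)\le2\varepsilon+2\|\mu\|_\square Q^2\delta.$$

As $\pi/c<7$, this proves (5.2).

Finally, put $M=7\|\mu\|_\square Q^2$. The minimax theorem over real $B\in\Gamma$ gives

$$\min_{\|\nu\|_{TV}\le M}\max_B(\mu-\nu,B)=\max_B\big[(\mu,B)-M\max|B|\big]\le7\varepsilon.$$

The matrices $g(x)f(y)$ with $|g|,|f|\le1$ belong to $\Gamma$, so the minimizer satisfies $\|\mu-\nu\|_\square\le7\varepsilon$. ∎

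### 5.2 From annihilation to continuation

An arbitrary annihilation need not respect the product structure or the equilibrium. The next lemma will recover the equilibrium, and interpolation will recover the product structure.

**Lemma 3 (Rigidity at unit mass).** Let $\eta$ be a complex matrix with total sum $1$ and $\|\eta\|_\Gamma\le1$. Then its row and column sums are real. If both equal $\lambda$, the matrix $\eta(x,y)/\lambda(x)$ is a contraction.

*Proof.* Let $m_x$ be the row sums. For real $\phi$, the function $\operatorname{Re}\sum_xe^{it\phi(x)}m_x$ is at most $1$, with equality at $t=0$. Its derivative there vanishes for every $\phi$, so all $m_x$ are real. Columns are treated in the same way.

For complex $g,f$ and small real $t$, take the unit vectors

$$u_x=\Big(\sqrt{1-t^2|g(x)|^2},\ tg(x)\Big),\qquad v_y=\Big(\sqrt{1-t^2|f(y)|^2},\ t\overline{f(y)}\Big).$$

If the row and column sums equal $\lambda$, the bound $\|\eta\|_\Gamma\le1$ becomes

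$$1-\frac{t^2}2\big(\|g\|^2+\|f\|^2\big)+t^2\operatorname{Re}I_\eta(g,f)+O(t^4)\le1.$$

Thus $\operatorname{Re}I_\eta(g,f)\le1$ whenever $\|g\|=\|f\|=1$. ∎

Calderón's interpolation norm is

$$\|\eta\|_{[\theta]}=\inf_\Phi\ \sup_b\max\big\{\|\Phi(ib)\|_{TV},\|\Phi(1+ib)\|_\Gamma\big\}.$$

The infimum is over bounded continuous $\Phi$ on $\overline\Omega$ that are analytic inside and have $\Phi(\theta)=\eta$. We use two standard facts [17, Chapter 4]. First,

$$\|\eta\|_{[\theta]}\le\|\eta\|_{TV}^{1-\theta}\|\eta\|_\Gamma^\theta. \tag{5.4}$$

Second, in finite dimension the dual of this norm equals the interpolation norm of the two dual norms [17, Corollary 4.5.2].

**Proposition 2 (Every annihilation yields a continuation).** Let $S$ be a signed kernel and a contraction, and suppose that (2.1) holds with $C_n^{1/n}\to1$. Then $S$ has a Markov continuation at every $\theta\in(\alpha/(1+\alpha),1)$.

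*Proof.* We first bound $\|\mu_n\|_{[\theta]}$. Put $\nu_0=0$, and for $j\ge1$ let $\nu_j$ attain $\mathcal N(\mu_n,2^{-j})$. Since $\|\mu_n\|_\square\le1$, we have $\|\mu_n-\nu_j\|_\square\le2^{-j}$ for all $j\ge0$. By (2.1) and (5.1),

$$\|\nu_{j+1}-\nu_j\|_{TV}\le2C_n2^{(j+1)\alpha},\qquad \|\nu_{j+1}-\nu_j\|_\Gamma\le3\cdot2^{-j}.$$

Apply (5.4) and sum over $j$. The series converges because $\alpha(1-\theta)<\theta$, so

$$\|\mu_n\|_{[\theta]}\le C(\alpha,\theta)\,C_n^{1-\theta}. \tag{5.5}$$

Next we return to a single copy. Choose $B$ of dual norm one with $(\mu_1,B)=\|\mu_1\|_{[\theta]}$. The dual unit balls of the two endpoint norms are $\{\max|B|\le1\}$ and $\Gamma$, and both are stable under tensor products. Taking tensor powers of nearly optimal analytic families through $B$ shows that $B^{\otimes n}$ has dual norm at most one. Hence

$$\|\mu_1\|_{[\theta]}^n=(\mu_n,B^{\otimes n})\le\|\mu_n\|_{[\theta]}.$$

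Taking $n$th roots in (5.5) gives $\|\mu_1\|_{[\theta]}\le1$.

Now choose families $\Phi_j$ through $\mu_1$ with boundary norms at most $1+1/j$. Pass to a subsequence whose boundary values converge weak-$*$ in $L^\infty$. The Poisson integrals converge to a bounded analytic $\Phi$. Since norm balls are closed and convex,

$$\Phi(\theta)=\mu_1,\qquad \|\Phi(ib)\|_{TV}\le1,\qquad \|\Phi(1+ib)\|_\Gamma\le1\quad\text{for almost every }b.$$

The total sum of the entries of $\Phi(z)$ has modulus at most $1$ on both lines and equals $1$ at $\theta$. It is therefore identically $1$. A matrix of total sum $1$ and total variation at most $1$ is nonnegative, so $\Phi(ib)\ge0$ almost everywhere.

Each row or column sum of $\Phi$ is now real on the left line, and by Lemma 3 it is real on the right line. It is thus constant, and its value at $\theta$ shows that these sums equal $\lambda$.

Put $F(z)(x,y)=\Phi(z)(x,y)/\lambda(x)$. On the left line this is a Markov kernel, and on the right line it is a contraction by Lemma 3. The Poisson formula makes it a contraction throughout $\Omega$, and $F(\theta)=S$. ∎

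*Proof of Theorem 1.* Proposition 1 gives the equivalence of (c) and (d).

Suppose first that $\|S\|>1$, so that (c) fails. We show that both exponents are infinite. By Lemma 3, $\varrho=\|\mu_1\|_\Gamma>1$. Tensor products and (5.1) give $\|\mu_k\|_\square\ge\varrho^k/2$. Hence $\mathcal N(\mu_k,1/2)\ge(\varrho^k-1)/2$ and $\alpha(S)=\infty$.

Fix an integer $\ell$ with $\varrho^\ell\min\lambda\ge2$, and let $g_*,f_*$ attain $\|\mu_{\ell j}\|_\square$. On $(\ell+1)j$ copies, use the inputs $g_*\otimes1$ and $f_*\otimes h$, where $h$ consists of independent random signs on $X^j$. Each sign enters the answer with a coefficient of modulus at least $1$. An algorithm that leaves a sign unread has mean error at least $1$. Since $|X|\ge2$, we get $Q(\mu_{(\ell+1)j},1/2)\ge2^j$ and $\beta(S)=\infty$.

Now let $S$ be a contraction. If $F$ is a continuation at $\theta$, apply Lemma 1 to $F^{\otimes n}$. Take the real part of the integral term in (4.1) and multiply it by $\lambda^{\otimes n}(x)$. This signed measure has total variation at most $\varepsilon^{-\alpha_\theta}$, and lies within $\varepsilon$ of $\mu_n$ in $\|\cdot\|_\square$. So (2.1) holds with $\alpha=\alpha_\theta$ and $C_n=1$. Together with Proposition 2, this proves the formula for $\alpha(S)$, the last assertion, and the equivalence of (b) and (c).

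Lemma 2 gives $\mathcal N(\mu_n,\varepsilon)\le7Q(\mu_n,\varepsilon/7)^2$. In the other direction, let $\nu$ attain $\mathcal N(\mu_n,\varepsilon/2)$. Sampling from $|\nu|$ gives

$$Q(\mu_n,\varepsilon)\le2\big\lceil4\varepsilon^{-2}\mathcal N(\mu_n,\varepsilon/2)^2\big\rceil.$$

These two bounds prove the inequalities in (3.1) and the equivalence of (a) and (b). ∎

## 6 Applications

### 6.1 Wigner dynamics with relaxation

*Proof of Theorem 4.* (i) Let $\tau_mu(x,k)=u(x,k+m)$. Test functions of (3.5) evolve under $L=G-R$, where

$$G=v\cdot\nabla_x+2\sum_J\int(\tau_m-I)\,w_J(x,dm)+\gamma\sum_i(\Pi_i-I),$$

$$R=\sum_J\int(\tau_m+\tau_{-m}-2I)\,w_J(x,dm).$$

The rates do not depend on $k$. So $G$ preserves $\lambda$ and $R$ is reversible. Transport is skew-adjoint and each shift is unitary, whence

$$\mathcal D_R(u)=\sum_J\iint|\tau_mu-u|^2\,w_J(x,dm)\,d\lambda,\qquad \mathcal D_G(u)=\mathcal D_R(u)+\gamma\sum_i\|u-\Pi_iu\|^2.$$

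A shift supported on $J$ fixes $\Pi_Ju$, where $\Pi_J=\prod_{i\in J}\Pi_i$. The $\Pi_i$ are commuting orthogonal projections. Integrating first over $k$ for each fixed $x$, we obtain

$$\mathcal D_R(u)\le4\sum_J\xi_J\|u-\Pi_Ju\|^2\le4\xi\sum_i\|u-\Pi_iu\|^2.$$

Thus (3.4) holds with $U=0$ and $\theta^{-2}=1+\gamma/(4\xi)$. Since $\theta^{-1}\le1+\gamma/(8\xi)$,

$$\alpha_\theta=\frac{\theta^{-1}+1}{\theta^{-2}-1}\le\frac12+\frac{8\xi}\gamma.$$

The stated $N$ is at least $\varepsilon^{-2-2\alpha_\theta}$, and Theorem 3 gives the error bound. Finally, $\sum_J\xi_J\le n\xi$. By (2.2), the mean jump rate is at most

$$n\gamma+2n\xi\Big(1+\frac1{3\theta^2}\Big)\le3n(\xi+\gamma).$$

(ii) Take $\mathbb K=\mathbb Z_3$ and functions independent of $x$. Let $w_{\{i\}}$ have mass $\xi$ at the unit shift of $k_i$, with no other interactions. On functions of mean zero, the one-body generator has eigenvalues $-\gamma\pm i\sqrt3\,\xi$. At time $t=\pi/(\sqrt3\,\xi)$ the propagator is therefore

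$$B=\big(\Pi-r(I-\Pi)\big)^{\otimes n},\qquad r=e^{-\pi\gamma/(\sqrt3\,\xi)}.$$

Its rows have Euclidean norm at most one, so $B\in\Gamma$. Also $\max|B|\le(2/3)^n$. For $\mu=3^{-n}B$ we have $\|\mu\|_\square\le1$ and

$$(\mu,B)=\Big(\frac{1+2r^2}3\Big)^n\ge r^{4n/3}\ge e^{-5n\gamma/(2\xi)}.$$

If $\gamma=0$, then (5.2) gives $Q^2\ge(3/2)^n/14$.

If $\gamma>0$, choose $n=\lfloor\frac{2\xi}{5\gamma}\log\frac1{14\varepsilon}\rfloor$. Then $(\mu,B)\ge14\varepsilon$, and (5.2) gives $Q^2\ge\varepsilon(3/2)^n$. The claim follows from $\frac15\log\frac32>\frac1{13}$. If this $n$ is zero, the claimed bound is below one and holds trivially. ∎

### 6.2 Closed dynamics and slowly varying test functions

Without a margin in (3.4), the cost can still be bounded for test functions that vary slowly along the evolution. The following result includes (3.5) with $\gamma=0$.

**Corollary 1.** Let $\lambda$ be a probability measure, $U=0$ and $\mathcal D_R\le\mathcal D_G$. Suppose that $\|g\|\le1$, $\|f\|_\infty\le1$ and

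$$\int_0^t\mathcal D_R(e^{\tau L}f)\,d\tau\le\mathcal B,\qquad \mathcal B>0.$$

Then $\lceil\varepsilon^{-3-2\mathcal B/\varepsilon^2}\rceil$ particles estimate $\int g\,e^{tL}f\,d\lambda$ with root mean square error at most $3\varepsilon$.

*Proof.* Replace $G$ by $G+\kappa R$, with $\kappa=2\varepsilon^2/\mathcal B$. Let $u=e^{\tau L}f$ and $e=u-e^{\tau(L+\kappa R)}f$. For $f\in\operatorname{dom}G$, dissipativity of $L$ gives

$$\frac12\frac d{d\tau}\|e\|^2\le\kappa\langle-R(u-e),e\rangle\le\frac\kappa4\mathcal D_R(u).$$

The integrated inequality extends to all $f$ by density, so $\|e(t)\|\le\varepsilon$. The modified generator satisfies (3.4) with $\theta^{-2}=1+\kappa$, for which $\alpha_\theta\le1/2+2/\kappa$. Apply Theorem 3. ∎

### 6.3 Releasing the nodes of a trial function

Let $H$ be a real symmetric matrix, and let $\psi$ be a real unit vector with no zero entry. For $x\ne y$, let $c^\pm(x,y)$ be the positive and negative parts of $-H_{xy}\psi_x\psi_y$. Put

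$$\mathcal D_\pm(u)=\frac12\sum_{x\ne y}c^\pm(x,y)|u(x)-u(y)|^2.$$

The lattice fixed-node approximation [20] adds the form $\mathcal D_-$ to $H$, which creates its bias.

**Corollary 2.** Suppose that for some $E\in\mathbb R$ and $\rho>0$, and for all $u$,

$$(\psi u)^*(H-E)(\psi u)\ge\rho\big(\mathcal D_+(u)+\mathcal D_-(u)\big).$$

Then, for every $t\ge0$, $\lceil\varepsilon^{-2-2/\rho}\rceil$ independent walkers estimate $\psi^{\mathsf T}e^{-t(H-E)}\psi$ with root mean square error at most $2\varepsilon$.

*Proof.* Take $\lambda=\psi^2$. Let $G$ and $R$ have rates $c^+(x,y)/\psi_x^2$ and $c^-(x,y)/\psi_x^2$, and put $U=H\psi/\psi-E$. Then $L=-\psi^{-1}(H-E)\psi$, and the hypothesis reads

$$(1+\rho)\mathcal D_-(u)\le(1-\rho)\mathcal D_+(u)+\int U|u|^2d\lambda.$$

Since $1-\rho\le1/(1+\rho)$, this implies (3.4) with $\theta=1/(1+\rho)$. Apply Theorem 3 with $f=g=1$. ∎

The nodes of $\psi$ need not be exact. The error is absolute, so the estimate is informative only while the target exceeds $\varepsilon$.

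## 7 Conclusion and discussion

For a finite signed kernel with a positive equilibrium, we have shown that there are only two possibilities. If condition (d) holds, every network built from the kernel can be simulated with a number of independent particles that is polynomial in $1/\varepsilon$ and independent of dimension and depth. If it fails, then even for independent copies no annihilation and no algorithm based on point values has cost $e^{o(n)}\mathrm{poly}(1/\varepsilon)$. The annihilation exponent is determined exactly by an extremal problem for the single kernel. The evaluation exponent is determined up to the bounds in (3.1).

The results have four limits.

1. The error contains $\|g\|$. This suits fluctuations about equilibrium and correlation functions, but $\|g\|$ is exponentially large for a state localized in every coordinate.
2. The lower bounds concern arbitrary bounded functions given by their values. Structured inputs, such as product functions on independent copies, can be much easier.
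3. In continuous time we proved only that (3.4) is sufficient. The relaxation in Theorem 4 is toward uniform momenta, and many-body Wigner dynamics at finite temperature remains open.
4. No numerical experiments are reported. The exponents are large when the dissipation is weak, so good continuations of particular kernels will matter in practice.
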